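# Every Attractor of a Random Threshold Network Obeys the Mean-Field Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory describes a wide random recurrent neural network (RNN) as if its weights were redrawn at every step. This is known to be correct over a fixed number of steps. Whether it remains correct in the long run, after a noiseless network has settled on a cycle determined by its weights, is a question going back to Rozonoer (1969) and Amari, Yoshida and Kanatani (1977). We prove that it remains correct in time average, for Gaussian weights and step-function activations, at any gain. With exponentially high probability, every trajectory follows the mean-field update with average error at most $\varepsilon$ in every time window of length at least $K(\varepsilon)$, where $K$ does not depend on the width. The initial state and the inputs may be chosen after seeing the weights. In particular, all attractors of a random threshold network have the predicted macroscopic statistics.

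## 1 Introduction

Much of our understanding of randomly initialized RNNs comes from mean-field theory. It locates the transition to chaos [1], guides the design of reservoirs [2], and produces recurrent kernels [3, 4]. Its central step is to treat the pre-activations as Gaussian, which they would be if the weights were redrawn at each time. An actual RNN reuses one matrix, and its state becomes correlated with that matrix. Does this correlation eventually invalidate the theory?

The question was raised for random networks of binary units by Rozonoer [5] and Amari [6]. Amari, Yoshida and Kanatani [7] justified the macroscopic equations over any fixed horizon, and obtained a time-uniform statement for a special class of nets. For the standard fully connected threshold network, the long-time behavior has, to our knowledge, remained open. This network is chaotic and has no noise to erase correlations. It is also expected to reach its attractors only after a time exponential in its width [8].

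***In this paper, we prove that the mean-field law governs time averages along every trajectory of such a network, over unbounded horizons.*** The result covers quantized activations in general, including the sign function and $\tanh$ rounded to any fixed precision. It answers the following questions.

***Q: Can a noiseless network escape its mean-field law by running long enough?*** It can do so only at a small fraction of the steps. This holds within every window of a sufficiently large constant length, wherever the window is placed.

***Q: Are there attractors with exceptional statistics?*** With high probability there are none, whatever their period or the size of their basin.

***Q: Can well-chosen inputs exploit the reuse of the weights?*** Bounded inputs of fixed dimension cannot create a persistent deviation, even when they are designed with full knowledge of the network.

Our contributions are the following.

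**[C1]** We prove a mean-field law that is uniform over initial states, inputs and time windows (Section 3.1).

**[C2]** We resolve the Rozonoer–Amari problem for time averages in Gaussian threshold networks. When the macroscopic map has a globally attracting fixed point, the limits of infinite time and infinite width commute for the average activity (Section 3.2).

**[C3]** We show that a binary RNN tracks its infinite-width kernel, on average, along all pairs of input sequences that differ often enough (Section 3.3).

All of these statements average over a window of time. We do not prove the version of the Rozonoer–Amari statement that concerns a single prescribed late time.

## 2 Background and Related Work

**Notation.** We write $\operatorname{avg}$ for an average over a finite set, $\|\cdot\|_{\rm TV}$ for total variation distance, $H$ for entropy, and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural. For a tuple $v=(v^1,\dots,v^p)$ of vectors, $\operatorname{Gram}(v)$ is the matrix of their inner products. A *window* is a finite set of consecutive nonnegative integers.

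**Quantized RNNs.** Let $\phi:\mathbb R\to\mathcal A$ be a step function with finitely many jumps and finite range $\mathcal A\subset\mathbb R$. It acts coordinatewise on vectors. We study

$$
h_{t+1}=\phi\Big(\frac{\sigma_w}{\sqrt n}Wh_t+\sigma_uUx_t+\sigma_b b+c_t\mathbf 1\Big),\qquad h_0\in\mathcal A^n. \tag{1}
$$

The entries of $W\in\mathbb R^{n\times n}$, $U\in\mathbb R^{n\times m}$ and $b\in\mathbb R^n$ are independent standard Gaussians, drawn once. The input $x_t\in\mathbb R^m$ and the common drive $c_t\in\mathbb R$ form the *control* at time $t$. They are arbitrary subject to $\|x_t\|\le\Lambda$ and $|c_t|\le\Lambda$. We assume

$$
\sigma_0^2:=\sigma_w^2\min_{a\in\mathcal A}a^2+\sigma_b^2>0 .
$$

This holds if $\sigma_b>0$, and also for $\phi=\operatorname{sign}$ with $\sigma_w>0$, where we set $\operatorname{sign}(0)=1$.

**The Mean-Field Law.** Run the same network $k$ times, with states $h_t^\alpha$ and controls $(x_t^\alpha,c_t^\alpha)$ for $\alpha=1,\dots,k$. The *macroscopic state* $\mu_t$ is the empirical distribution of $(h^1_{t,i},\dots,h^k_{t,i})\in\mathcal A^k$ over the neurons $i$. It determines the activity of each run and the overlap of each pair of runs. For a distribution $\mu$ on $\mathcal A^k$, set

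$$
[\Sigma_t(\mu)]_{\alpha\beta}=\sigma_w^2\,\mathbb E_{a\sim\mu}[a_\alpha a_\beta]+\sigma_u^2\langle x_t^\alpha,x_t^\beta\rangle+\sigma_b^2 .
$$

Let $F_t(\mu)$ be the law of $\phi(N)$ for $N\sim\mathcal N(c_t,\Sigma_t(\mu))$. The mean-field law is the prediction $\mu_{t+1}=F_t(\mu_t)$, and its error at time $t$ is

$$
\Delta_t=\|\mu_{t+1}-F_t(\mu_t)\|_{\rm TV}.
$$

With freshly drawn weights at each step, we would have $\mathbb E\Delta_t=O(n^{-1/2})$.

**Results for Shared Weights.** Fixed-horizon limits have been established through large deviations [9, 10, 11] and Gaussian conditioning [4], with quantitative versions in [12]. Conditioning reveals one direction of $W$ per step, so it can exhaust the randomness after $n$ steps. For linear recurrences, infinite-width predictions already fail at length of order $\sqrt n$ [13]. The attractors of threshold networks have been studied through a Markov approximation for overlaps [8] and through expected counts of cycles of a given length [14].

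**Techniques.** Our proof starts from a first-moment entropy inequality related to the rate functions of [9, 10]. The idea of deducing Gaussianity from such inequalities appears in Backhausz and Szegedy's work on almost eigenvectors [15]. We also use the energy-increment arguments behind weak and strong regularity lemmas [16, 17]. The new step is a construction that discards the chaotic part of a trajectory while keeping its persistent part (Section 3.4).

## 3 The Mean-Field Law over Unbounded Horizons

We first state the general theorem, then apply it to attractors and kernels. The parameters $\phi,\sigma_w,\sigma_u,\sigma_b,m,\Lambda,k$ are fixed, and constants may depend on them. An event holds *with exponentially high probability* if, for some $\lambda>0$ and all large $n$, its probability is at least $1-e^{-\lambda n}$. The proofs are in the Appendices.

### 3.1 The Law along Every Trajectory

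**Theorem 1.** *For every $\varepsilon>0$ there is an integer $K$ such that the following holds with exponentially high probability over $(W,U,b)$. For all initial states $h_0^1,\dots,h_0^k\in\mathcal A^n$, all control sequences, and all windows $I$ with $|I|\ge K$,*

$$
\operatorname*{avg}_{t\in I}\Delta_t\le\varepsilon .
$$

**Remarks.** There is no smallness condition on $\sigma_w$. One event covers all controls, so the theorem also applies when the input is bounded feedback from a trained readout. Since initial states are arbitrary, the runs may be copies of one trajectory at any time lags. Our bound on $K$ is of tower type, and we obtain $\lambda$ by compactness.

Some averaging is necessary in a statement about all initial states. Take $\phi=\operatorname{sign}$ with no input, bias or drive, and let $h_0=\operatorname{sign}(W^\top\mathbf 1)$. The column means of $W$ are independent of the centered columns. Hence the coordinates of $Wh_0/\sqrt n$ have limiting empirical law $\mathcal N(\sqrt{2/\pi},1)$. The mean of $h_1$ tends to $\operatorname{erf}(1/\sqrt\pi)\approx0.58$, whereas the prediction is $0$.

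The conclusion also does not extend to all unquantized activations. For $\phi(z)=z$ and $\sigma_w=2$, mean-field theory predicts that squared distances between runs with equal controls quadruple at every step. By the circular law, $2W/\sqrt n$ has an eigenvalue of modulus $1+o(1)$. Perturbations along the real and imaginary parts of its eigenvector asymptotically keep their total squared norm for any fixed number of steps.

### 3.2 Attractors of Random Threshold Networks

The classical model [6, 7], with Gaussian disorder, is

$$
h_{t+1}=\operatorname{sign}(\widetilde Wh_t-\theta),\qquad
\widetilde W_{ij}\sim\mathcal N(\bar w/n,\sigma_w^2/n),\quad \theta_i\sim\mathcal N(\bar\theta,\sigma_b^2).
$$

All entries are independent, $\sigma_w>0$ and $\sigma_b\ge0$. The macroscopic equation for the activity $a_t=\operatorname{avg}_i h_{t,i}$ is $a_{t+1}=f(a_t)$, where

$$
f(a)=\operatorname{erf}\bigg(\frac{\bar wa-\bar\theta}{\sqrt{2\sigma_w^2+2\sigma_b^2}}\bigg).
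$$

Let $\operatorname{Per}(f)=\{a\in[-1,1]:f(f(a))=a\}$.

**Theorem 2.** *For every $\varepsilon>0$ there is $K$ such that, with exponentially high probability, the following hold for all initial states and all windows $I$ with $|I|\ge K$.*

1. *We have $\operatorname{avg}_{t\in I}\operatorname{dist}(a_t,\operatorname{Per}(f))\le\varepsilon$. The same bound holds for the average over any cycle of the network.*
2. *If $\operatorname{Per}(f)$ is a single point, then $\operatorname{avg}_{t\in I}|a_t-f^t(a_0)|\le2\varepsilon$, where $f^t$ is the $t$-th iterate.*
3. *If $\bar w=\bar\theta=0$, the overlap $\langle h_t,h_t'\rangle/n$ of any two trajectories has average distance at most $\varepsilon$, over $I$, from the set of fixed points of $\kappa\mapsto\frac2\pi\arcsin\frac{\sigma_w^2\kappa+\sigma_b^2}{\sigma_w^2+\sigma_b^2}$.*

**Remarks.** Suppose $\operatorname{Per}(f)=\{a^*\}$, as happens whenever $\bar w^2<\frac\pi2(\sigma_w^2+\sigma_b^2)$. Every trajectory is eventually periodic, so its long-time average exists. Theorem 2 gives

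$$
\max_{h_0}\Big|\lim_{T\to\infty}\frac1T\sum_{t<T}a_t-a^*\Big|\longrightarrow0\quad\text{in probability as }n\to\infty .
$$

Taking the width to infinity first gives the same value $a^*$, so the two limits commute.

The fixed-time form of the Rozonoer–Amari problem asks whether $\sup_t\mathbb E|a_t-f^t(a_0)|\to0$. Part 2 proves this with $t$ replaced by $t+\tau$, where $\tau$ is independent and uniform on $\{0,\dots,K_n-1\}$, and $K_n\to\infty$ arbitrarily slowly. The case $\tau=0$ remains open.

### 3.3 Kernels of Binary RNNs on Long Sequences

Let $\phi=\operatorname{sign}$, $c_t=0$ and $\sigma_w,\sigma_u,\sigma_b>0$. For two input sequences $x,x'$, the empirical kernel is $\widehat\kappa_t=\langle h_t,h'_t\rangle/n$. The infinite-width kernel follows the recursion [3, 4]

$$
\kappa_{t+1}=\frac2\pi\arcsin\ell_t(\kappa_t),\qquad
\ell_t(\kappa)=\frac{\sigma_w^2\kappa+\sigma_u^2\langle x_t,x_t'\rangle+\sigma_b^2}{s(x_t)\,s(x_t')}, \tag{2}
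$$

where $s(x)^2=\sigma_w^2+\sigma_u^2\|x\|^2+\sigma_b^2$. Call the pair *$(\delta_0,L_0)$-separated* if every window of length $L_0$ contains a time with $\|x_t-x_t'\|\ge\delta_0$.

**Theorem 3.** *For all $\varepsilon,\delta_0>0$ and $L_0\ge1$ there is $K$ such that, with exponentially high probability,*

$$
\operatorname*{avg}_{t\in I}|\widehat\kappa_t-\kappa_t|\le\varepsilon
$$

*for all $(\delta_0,L_0)$-separated pairs, all initial states, all $\kappa_0\in[-1,1]$, and all windows $I$ with $|I|\ge K$.*

**Remarks.** The required width does not depend on the sequence length. Separation keeps the recursion away from $\kappa=1$, which is an unstable fixed point when the inputs coincide.

### 3.4 Why Reusing the Weights Leaves No Persistent Trace

Call $Wh/\sqrt n$ the *field* of a state $h$. A counting argument shows that, for any fixed number of states,

$$
\text{divergence of their fields from Gaussian}\ \le\ \text{entropy of the states given their fields},
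$$

with both sides measured per neuron. Along a trajectory, every state except the first is determined by the preceding field and the input and bias terms. The right side is therefore at most $k\log|\mathcal A|$, whatever the length of the trajectory.

This bound does not suffice. The states may share a persistent component, and a single deviation in the field of that component would affect every step. We remove this possibility in three stages.

1. We find a set of times whose states have a common mean and nearly orthogonal fluctuations. The mean nearly recurs under many time shifts.
2. We replace the fields of the fluctuations by independent Gaussians and restart the network. The new trajectory has the same persistent component, and its fluctuations are nearly uncorrelated in time.
3. Averaging the new trajectory over the recurrence times recovers the common mean. Its later fields therefore nearly determine its first state.

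For the new trajectory the right side is close to zero, which forces the mean-field law.

## 4 Conclusions

We have shown that wide Gaussian RNNs with quantized activations obey their mean-field law in time average along every trajectory. Neither noise nor contraction is needed. The result therefore describes all attractors of the classical random threshold network. Open directions include the fixed-time statement of Section 3.2, practical bounds on the window length, and non-Gaussian weights.

## A Proof for Theorem 1: The Law along Every Trajectory

After rescaling $\phi$ and $\sigma_w$, assume $\mathcal A\subset[-1,1]$. Put

$$
\Lambda_1=\max\{1,\Lambda,(\sigma_w^2+\sigma_u^2\Lambda^2+\sigma_b^2)^{1/2}\}.
$$

Let $\mathcal K_p$ be the set of pairs $(c,\Sigma)$ with $c\in[-\Lambda_1,\Lambda_1]^p$ and $\Sigma$ positive semidefinite with diagonal entries in $[\sigma_0^2,\Lambda_1^2]$. It is compact and convex. For such a pair and standard Gaussian $N$, each coordinate of $c+\Sigma^{1/2}N$ almost surely avoids the jumps of $\phi$. By dominated convergence and compactness,

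$$
(c,\Sigma)\mapsto\operatorname{law}\big(\phi(c+\Sigma^{1/2}N)\big)\quad\text{is uniformly continuous on }\mathcal K_p. \tag{3}
$$

We use Pinsker's and Fano's inequalities and the Donsker–Varadhan formula [18]

$$
D(P\|Q)=\sup_f\{\mathbb E_Pf-\log\mathbb E_Qe^f\}.
$$

On our finite-dimensional spaces, a cutoff argument lets us restrict $f$ to continuous functions of compact support. Data processing also gives, for every event $E$,

$$
P(E)\log\frac1{Q(E)}\le D(P\|Q)+\log2. \tag{4}
$$

### A.1 Preliminary: An Entropy Inequality

Fix $q\ge m+1$. Let $\Gamma\in\mathbb R^{n\times q}$ consist of $U$, $b$, and $q-m-1$ *auxiliary* independent standard Gaussian columns. With $M=[W\ \ \Gamma]$, equation (1) becomes

$$
h^\alpha_{t+1}=\phi(Mv_t^\alpha+c_t^\alpha\mathbf 1),\qquad
v_t^\alpha=(\sigma_wh_t^\alpha/\sqrt n,\ \sigma_ux_t^\alpha,\ \sigma_b,\ 0). \tag{5}
$$

Note that $\operatorname{Gram}(v_t)=\Sigma_t(\mu_t)$. For $Z\in\mathcal A^{n\times d}$, let $\operatorname{emp}(Z)$ be the empirical distribution of the rows of $(Z,\Gamma,WZ/\sqrt n)$.

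**Lemma 1.** *Let $E_n$ be events with $\limsup_n\frac1n\log\mathbb P(E_n)=0$. Along some sequence $n\to\infty$ there are realizations $(W,\Gamma)\in E_n$ with the following property. For every $d$ and every choice of $Z_n\in\mathcal A^{n\times d}$, the laws $\operatorname{emp}(Z_n)$ are tight, and every subsequential limit $(z,\gamma,g)$ satisfies*

$$
D\big(\operatorname{law}(\gamma,g)\,\big\|\,Q\big)\le H(z\mid\gamma,g),\qquad
Q=\mathcal N(0,I_q)\otimes\mathcal N(0,\mathbb Ezz^\top). \tag{6}
$$

*Proof.* Fix $d$ and a continuous compactly supported $f$ on $\mathcal A^d\times\mathbb R^q\times\mathbb R^d$. With independent standard Gaussian vectors $N,N'$, define

$$
u_\Sigma(a)=\mathbb E\exp f(a,N,\Sigma^{1/2}N'),\qquad \Xi_f(\Sigma)=\sum_{a\in\mathcal A^d}u_\Sigma(a).
$$

For fixed $Z$, put $\Sigma_Z=Z^\top Z/n$. The rows of $(\Gamma,WZ/\sqrt n)$ are independent with law $\mathcal N(0,I_q)\otimes\mathcal N(0,\Sigma_Z)$. Therefore

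$$
\mathbb E\sum_Z\frac{\exp\big(n\int f\,d\operatorname{emp}(Z)\big)}{\Xi_f(\Sigma_Z)^n}
=\sum_\Sigma\ \sum_{Z:\Sigma_Z=\Sigma}\ \prod_{i=1}^n\frac{u_\Sigma(Z_i)}{\Xi_f(\Sigma)}
\le(n+1)^{|\mathcal A|^d}.
$$

Indeed, each inner sum is at most one, and $\Sigma_Z$ is determined by the empirical distribution of the rows of $Z$. By Markov's inequality, for each $j\ge1$, with exponentially high probability,

$$
\int f\,d\operatorname{emp}(Z)\le\log\Xi_f(\Sigma_Z)+1/j\qquad\text{for all }Z. \tag{7}
$$

For each $d$, enumerate a countable set of such functions that is dense in the uniform norm. Let $E_{n,j}'$ be the event that $\|W\|,\|\Gamma\|\le3\sqrt n$ and that (7) holds for all $d\le j$ and the first $j$ functions of each list. For fixed $j$ it has exponentially high probability, so it meets $E_n$ for infinitely many $n$. Choose increasing $n_j$ and realizations in $E_{n_j}\cap E'_{n_j,j}$.

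The norm bounds give tightness. Since $\Xi_f$ is continuous, any limit satisfies $\mathbb Ef(z,\gamma,g)\le\log\Xi_f(\mathbb Ezz^\top)$ for all $f$. The Donsker–Varadhan formula now gives

$$
D\big(\operatorname{law}(z,\gamma,g)\,\|\,\operatorname{Unif}(\mathcal A^d)\otimes Q\big)\le d\log|\mathcal A|.
$$

By the chain rule, the left side equals $D(\operatorname{law}(\gamma,g)\|Q)+d\log|\mathcal A|-H(z\mid\gamma,g)$. ∎

We call such a limit a *limit system*, the variables $z_1,\dots,z_d$ its *columns*, and $H(z\mid\gamma,g)$ its *cost*. Write $P$ for its law. Keeping a subset of the columns, their coordinates of $g$, and all of $\gamma$ gives another limit system. It satisfies (6) with its own cost.

Let $\mathcal H=\operatorname{span}(z_1,\dots,z_d)\oplus\mathbb R^q$, with the span taken in $L^2(P)$. Define

$$
G\Big(\sum_ja_jz_j,\ w\Big)=\sum_ja_jg_j+\langle w,\gamma\rangle .
$$

Under $Q$, we have $Gv\sim\mathcal N(0,\operatorname{Gram}(v))$ for every $v\in\mathcal H^p$. The cost is finite, so $\operatorname{law}(\gamma,g)\ll Q$. Thus $G$ is well defined under $P$, and $Gv$ has no atoms for nonzero $v\in\mathcal H$.

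Network updates pass to the limit. Suppose column $j$ of $Z_n$ equals $\phi(WZ_na_n/\sqrt n+\Gamma w_n+c_n\mathbf 1)$, where $(a_n,w_n,c_n)\to(a,w,c)$ and $v=(\langle a,z\rangle,w)\ne0$. Then

$$
z_j=\phi(Gv+c)\qquad P\text{-almost surely}. \tag{8}
$$

To see this, apply the portmanteau theorem to the closed set $\{(y,u):y=\phi(u)\text{ or }u\text{ is a jump of }\phi\}$, and use that $Gv$ has no atoms.

### A.2 Flat Families Stay Flat

Consider a finite family $(\xi_s)$ in a Hilbert space, with probability weights on its indices. Averages refer to these weights, and $\bar\xi=\operatorname{avg}_s\xi_s$. The *spread* of the family is

$$
\operatorname{sp}(\xi)=\sup_{\|w\|\le1}\operatorname*{avg}_s|\langle w,\xi_s-\bar\xi\rangle|
=\sup_{|\beta_s|\le1}\Big\|\operatorname*{avg}_s\beta_s(\xi_s-\bar\xi)\Big\|.
$$

For scalars this is the mean absolute deviation. We use three immediate properties.

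- A linear map multiplies the spread by at most its norm.
- If the equal mixture of two families has spread at most $\delta$, their means are within $2\delta$, and each has spread at most $4\delta$.
- If two families have spreads at most $\delta$ and means within $\delta$, their equal mixture has spread at most $2\delta$.

In a limit system, a *query* is a pair $(v,c)\in\mathcal H^p\times\mathbb R^p$ with $(c,\operatorname{Gram}(v))\in\mathcal K_p$. A family of queries $(v_s,c_s)$ is *$\rho$-flat* if, for all $\alpha,\alpha'$, the families $(v_s^\alpha)$, $(c_s^\alpha)$ and $(\langle v_s^\alpha,v_s^{\alpha'}\rangle)$ have spread at most $\rho$.

**Lemma 2.** *For all $p$, $B$ and $\delta>0$ there is $\rho>0$ with the following property. In any limit system of cost at most $B$, for any $\rho$-flat family of queries and any $\psi:\mathcal A^p\to[-1,1]$, the family $f_s=\psi(\phi(Gv_s+c_s))$ has spread at most $\delta$ in $L^2(P)$.*

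*Proof.* For independent indices $s,t$, let

$$
\vartheta_{st}=\big((c_s,c_t),\operatorname{Gram}(v_s,v_t)\big)\in\mathcal K_{2p}.
$$

Every coordinate of $\vartheta_{st}$ has mean absolute deviation at most $2\Lambda_1\rho$. For the cross entries of the Gram matrix, this follows from

$$
\langle v_s^\alpha,v_t^{\alpha'}\rangle-\langle\bar v^\alpha,\bar v^{\alpha'}\rangle
=\langle v_s^\alpha-\bar v^\alpha,v_t^{\alpha'}\rangle+\langle\bar v^\alpha,v_t^{\alpha'}-\bar v^{\alpha'}\rangle.
$$

For the other coordinates it is part of flatness.

By (3), $\mathbb E_Qf_sf_t$ is a bounded, uniformly continuous function of $\vartheta_{st}$, uniformly in $\psi$. Let $e_0$ be the value of this function at the mean of $\vartheta_{st}$. Then

$$
\operatorname*{avg}_{s,t}|\mathbb E_Qf_sf_t-e_0|\le\omega(\rho),
$$

where $\omega(\rho)\to0$ as $\rho\to0$, and $\omega$ does not depend on the system or the family.

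Fix $|\beta_s|\le1$ and put $Y=\operatorname{avg}_s\beta_s(f_s-\bar f)$. Expanding the square gives $\mathbb E_QY^2\le4\omega(\rho)$. Chebyshev's inequality, (4) and (6) yield, for small $\rho$,

$$
P(|Y|>\delta/2)\le\frac{B+\log2}{\log\big(\delta^2/(16\,\omega(\rho))\big)}.
$$

Since $|Y|\le2$, we obtain $\|Y\|_{L^2(P)}\le\delta$ once $\rho$ is small enough. ∎

A *path of length $J$* consists of queries $(v_j,c_j)$ for $0\le j\le J$ and tuples of columns $y_1,\dots,y_J$ such that

$$
y_j=\phi(Gv_{j-1}+c_{j-1}),\qquad v_j^\alpha=(\sigma_wy_j^\alpha,\sigma_ux_j^\alpha,\sigma_b,0)\qquad(1\le j\le J).
$$

Here $(x_j^\alpha,c_j^\alpha)$ are controls. The initial query is unrestricted.

**Corollary 1.** *For all $p,B,L$ and $\delta>0$ there is $\rho>0$ with the following property. In a limit system of cost at most $B$, take a family of paths of length $J\le L$. Suppose the initial queries are $\rho$-flat, and at each later step the controls of any two paths differ by at most $\rho$ in each coordinate. Then, for $1\le j\le J$, the queries at step $j$ are $\delta$-flat, and $\psi(y_j)$ has spread at most $\delta$ for every $\psi:\mathcal A^p\to[-1,1]$.*

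*Proof.* Suppose all families $\psi(y_j)$ have spread at most $\delta'$. Take $\psi(a)=a_\alpha$ and $\psi(a)=a_\alpha a_{\alpha'}$, and note that expectation is a linear functional of norm one. It follows that the queries at step $j$ are $O(\delta'+\rho)$-flat. Apply Lemma 2 at most $L$ times, choosing the tolerances backward from the last step. ∎

### A.3 A Flat Set of Times Whose Mean Recurs

For vectors $(f_t)$ and a set $C$ of times, write $\bar f_C=\operatorname{avg}_{t\in C}f_t$.

**Lemma 3.** *Fix $\varepsilon,\delta\in(0,1)$, an integer $r\ge1$, and functions $\rho:\mathbb N\to(0,1)$ and $\nu:\mathbb N\to\mathbb N$. There is $K$ with the following property. Let $f_0,\dots,f_{K-1}$ be unit vectors in a Hilbert space. Let $\mathcal T\subset\{0,\dots,K-1\}$ have at least $\varepsilon K$ elements. For each $L$, let $\chi_L$ color the times with at most $\nu(L)$ colors. Then there are $L\le K$, a nonempty $C\subset\mathcal T$, and integers $0<j_1<\dots<j_r\le L$ with $\max C+j_r<K$, such that*

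$$
\chi_L\text{ is constant on }C,\qquad
\operatorname{sp}\big((f_s)_{s\in C}\big)\le\rho(L),\qquad
\operatorname*{avg}_{1\le i\le r}\|\bar f_{C+j_i}-\bar f_C\|\le\delta .
$$

*Proof.* For a partition $\mathcal P$ of the times, let $\mathcal P(t)$ be the cell containing $t$. Its *energy* is $\operatorname{avg}_t\|\bar f_{\mathcal P(t)}\|^2\in[0,1]$. Let $e(N)$ be the largest energy of a partition with at most $N$ cells. Define

$$
L(N)=\lceil8rN/\varepsilon\rceil,\qquad \tau(N)=\varepsilon\rho(L(N))/8,
$$

$$
N^+=2N\,\nu(L(N))\,\big(L(N)^r+1\big)\,2^{\lceil\tau(N)^{-2}\rceil}.
$$

Put $\zeta=\varepsilon\delta/16$, and iterate $N\mapsto N^+$ starting from $1$. Within $\lceil\zeta^{-2}\rceil$ iterations we find $N$ with $e(N^+)\le e(N)+\zeta^2$. This $N$ is at most a number $N_{\max}$ that depends only on $\varepsilon,\delta,r,\rho,\nu$. Set $K=L(N_{\max})$, $L=L(N)$ and $\tau=\tau(N)$. Let $\mathcal P$ attain $e(N)$.

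Let $\pi$ send each time to the next time in its $\mathcal P$-cell, cyclically. Call $t$ *regular* if $t<\pi t<\dots<\pi^rt\le t+L$. At most $rN\le\varepsilon K/8$ times are among the last $r$ of their cell. Over the remaining times of any one cell, the differences $\pi^rt-t$ sum to at most $rK$. So at most $rNK/L\le\varepsilon K/8$ further times are irregular.

Refine $\mathcal P$ by membership in $\mathcal T$, by the color $\chi_L$, and by the vector $(\pi^it-t)_{i\le r}$. For irregular times, use one special symbol in place of this vector. Call the result $\mathcal Q$.

While the spread of $f$ on $\mathcal Q(t)$ has average over $t$ greater than $\tau$, split every cell $C$ by the sign of $\langle w_C,f_s-\bar f_C\rangle$, where $w_C$ attains the spread. The energy gain within $C$, normalized by its size, is at least the square of its spread. By Jensen's inequality the total gain exceeds $\tau^2$. The process therefore stops with at most $N^+$ cells and average spread at most $\tau$.

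The bijection $\pi$ preserves the cells of $\mathcal P$. Hence, for $0\le i\le r$, the partition $\pi^i\mathcal Q$ refines $\mathcal P$ and has at most $N^+$ cells. By Pythagoras,

$$
\operatorname*{avg}_t\|\bar f_{\pi^i(\mathcal Q(t))}-\bar f_{\mathcal P(t)}\|^2\le e(N^+)-e(N)\le\zeta^2 .
$$

Consequently,

$$
\operatorname*{avg}_t\ \operatorname*{avg}_{1\le i\le r}\|\bar f_{\pi^i(\mathcal Q(t))}-\bar f_{\mathcal Q(t)}\|\le2\zeta .
$$

By Markov's inequality, the inner average exceeds $\delta$ for at most $\varepsilon K/8$ times. Likewise, the spread on $\mathcal Q(t)$ exceeds $\rho(L)$ for at most $\varepsilon K/8$ times. Together with the irregular times, this excludes at most $\varepsilon K/2$ times.

Choose a remaining $t\in\mathcal T$, and set $C=\mathcal Q(t)$ and $j_i=\pi^it-t$. Then $\pi^i(C)=C+j_i$, and all the conclusions follow. ∎

### A.4 Completing the Proof

Fix $\varepsilon\in(0,1)$. Let $E_n$ be the event that some initial states and controls give $\Delta_t>\varepsilon$ for at least $\varepsilon K$ of the times $0\le t<K$. It suffices to find $K$ for which $\mathbb P(E_n)$ is exponentially small. Indeed, every window starts from some state, and a window $I$ with $|I|\ge K$ is covered by at most $2|I|/K$ windows of length $K$. Outside $E_n$ we therefore have $\operatorname{avg}_{t\in I}\Delta_t\le3\varepsilon$.

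**Order of the Constants.** Put $B=k\log|\mathcal A|$. We choose, in this order:

- a small $\delta$ and a large $r$, depending on $\varepsilon$;
- a small $\rho(L)$ for every $L$;
- the number $\nu(L)$ of cells in a grid of mesh $\rho(L)$ on the set of $L+1$ consecutive controls of the $k$ runs;
- the integer $K$ from Lemma 3;
- an integer $R\ge\max_{L\le K}\rho(L)^{-2}$, and $q=m+1+kR$.

Below, $o(1)$ denotes a quantity that tends to zero as $\rho=\rho(L)\to0$ with $L$ fixed. The convergence is uniform over $K$, over $R\ge\rho^{-2}$, and over the limit system. Constants in $O(\cdot)$ depend only on the fixed parameters of the network.

Suppose $\mathbb P(E_n)$ is not exponentially small. Take the realizations from Lemma 1, each with a trajectory witnessing $E_n$. Pass to a subsequence on which the controls converge, the joint empirical law of $(h_0,\dots,h_K)$ converges, and the set $\mathcal T$ of times with $\Delta_t>\varepsilon$ is constant. We reuse the same symbols for the limits. By (3), $\Delta_t\ge\varepsilon$ on $\mathcal T$ in the limit.

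Apply Lemma 3 to the unit vectors $f_t=(\mathbb 1[h_t=a])_{a\in\mathcal A^k}$ in $(L^2)^{\mathcal A^k}$. Let $\chi_L(t)$ be the grid cell of the controls at times $t,\dots,t+L$, with controls after time $K-1$ set to zero. We obtain $L$, $C$ and $j_1<\dots<j_r=:J$. Fix $s_0\in C$. Each $\psi(h_t)$ with $|\psi|\le1$ is the image of $f_t$ under a linear map of norm at most $|\mathcal A|^{k/2}$.

**Step 1: Restarting the Network.** At finite $n$, set

$$
\bar v=\operatorname*{avg}_{s\in C}v_s,\qquad S=\operatorname*{avg}_{s\in C}\operatorname{Gram}(v_s-\bar v).
$$

Regard $k$-tuples of vectors as matrices with $k$ columns. For $a=1,\dots,R$, let $\mathsf E_a$ consist of the $a$-th block of $k$ auxiliary coordinate vectors in $\mathbb R^{n+q}$. Define

$$
\tilde v_0^a=\bar v+\mathsf E_aS^{1/2},\qquad\text{so that}\qquad
\operatorname{Gram}(\tilde v_0^a)=\operatorname*{avg}_{s\in C}\operatorname{Gram}(v_s). \tag{9}
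$$

For $1\le j\le J$, let $y_j^a=\phi(M\tilde v_{j-1}^a+\mathbf 1c_{s_0+j-1}^\top)$. Form $\tilde v_j^a$ from $y_j^a$ and $x_{s_0+j}$ as in (5).

Pass to a limit system whose columns are all the $h_t^\alpha$ and $y_j^{a,\alpha}$. By (8), every column except those of $h_0$ is a function of $(\gamma,g)$. Its cost is therefore at most $B$, independently of $K$ and $R$.

**Step 2: The Restarted Paths Have the Same Means.** Give total weight $1/2$ to the original paths starting at $s\in C$, and total weight $1/2$ to the $R$ restarted paths, uniformly within each group.

By Lemma 3, the initial queries of the first group are $O(\rho)$-flat. In the second group, for each $\alpha$, the vectors $\tilde v_0^{a,\alpha}-\bar v^\alpha$ are orthogonal and have norm at most $\Lambda_1$. Their mean and spread are thus $O(R^{-1/2})=O(\rho)$. The two groups have the same mean Gram matrix by (9), and their controls differ by at most $\rho$ in each coordinate.

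The combined initial queries are therefore $O(\rho)$-flat, and Corollary 1 applies. It shows that the queries $\tilde v_j^a$ are $o(1)$-flat as $a$ varies. With $\bar y_j=\operatorname{avg}_ay_j^a$, it also gives

$$
\|\bar y_j-\bar h_{C+j}\|=o(1)\qquad(1\le j\le J). \tag{10}
$$

Norms of states are taken in $(L^2(P))^k$. Using indicator functions for $\psi$ at step one and taking expectations gives

$$
\operatorname*{avg}_{a}\operatorname*{avg}_{s\in C}\|\operatorname{law}(y_1^a)-\mu_{s+1}\|_{\rm TV}=o(1). \tag{11}
$$

**Step 3: Their Fluctuations Are Uncorrelated in Time.** Fix $1\le l<J$. For each pair $(a,a')$, the vectors $(\tilde v_j^a,\tilde v_{j+l}^{a'})$, $0\le j\le J-l$, together with their drives, form a path with $p=2k$. Give total weight $1/2$ to the diagonal pairs and total weight $1/2$ to all pairs, uniformly within each group. All these paths have the same controls.

Both indices have uniform marginals. By Step 2, each half of the initial query is therefore $o(1)$-flat. Since $\tilde v_l^{a'}$ has zero auxiliary coordinates, the cross entries of the initial Gram matrix are

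$$
\langle\tilde v_0^{a,\alpha},\tilde v_l^{a',\alpha'}\rangle=\langle\bar v^\alpha,\tilde v_l^{a',\alpha'}\rangle .
$$

These also have spread $o(1)$. Corollary 1 shows that $\langle y_j^a,y_{j+l}^{a'}\rangle$ has spread $o(1)$ for $1\le j\le J-l$. Comparing its means over the two groups,

$$
\operatorname*{avg}_a\langle y_j^a-\bar y_j,\ y_{j+l}^a-\bar y_{j+l}\rangle=o(1). \tag{12}
$$

Let $\hat y^a=\operatorname{avg}_{1\le i\le r}y_{j_i}^a$. Expanding the square and using (12),

$$
\operatorname*{avg}_a\Big\|\hat y^a-\operatorname*{avg}_i\bar y_{j_i}\Big\|^2\le k/r+o(1).
$$

Combine this with (10), (11) and the recurrence bound of Lemma 3. Some index $a$ then satisfies

$$
\|\hat y^a-\bar h_C\|+\operatorname*{avg}_{s\in C}\|\operatorname{law}(y_1^a)-\mu_{s+1}\|_{\rm TV}\le\eta,
\qquad\eta=O(\delta+r^{-1/2})+o(1). \tag{13}
$$

Fix this $a$ and drop it from the notation.

**Step 4: One Restarted Path Has Small Cost.** Obtain $\hat v$ from $\tilde v_0$ by replacing its first block $\sigma_w\bar h_C$ with $\sigma_w\hat y$. Put

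$$
y^*=\phi(G\hat v+c_{s_0}),\qquad\text{and recall}\qquad y_1=\phi(G\tilde v_0+c_{s_0}).
$$

Under $Q$, the coordinates of $G(\hat v-\tilde v_0)$ have standard deviation at most $\sigma_w\eta$. Those of $G\tilde v_0$ have standard deviation at least $\sigma_0$. If $y^*\ne y_1$, then either a coordinate of $G(\hat v-\tilde v_0)$ exceeds $\sqrt\eta$ in absolute value, or a coordinate of $G\tilde v_0+c_{s_0}$ lies within $\sqrt\eta$ of a jump. Thus, for small $\eta$,

$$
Q(y^*\ne y_1)=O(\sqrt\eta),\qquad P(y^*\ne y_1)=O\big(1/\log(1/\eta)\big). \tag{14}
$$

The second bound follows from the first by (4) and the cost bound $B$.

Now keep only the columns of $y_1,\dots,y_J$, and let $g'$ be their coordinates of $g$. The tuples $y_2,\dots,y_J$ are functions of $(\gamma,g')$. So is $y^*$, because $\hat y$ is a linear combination of the retained columns. The cost of this smaller system is therefore at most $H(y_1\mid y^*)$. By (14) and Fano's inequality, it tends to zero with $\eta$.

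Apply (6) to the smaller system. By Pinsker's inequality, the laws of $y^*$ under $P$ and $Q$ are close. By (14), so are the laws of $y_1$:

$$
\big\|\operatorname{law}_P(y_1)-\operatorname{law}_Q\big(\phi(G\tilde v_0+c_{s_0})\big)\big\|_{\rm TV}\le\omega_*(\eta). \tag{15}
$$

Here $\omega_*(\eta)\to0$ as $\eta\to0$, and $\omega_*$ depends only on the fixed parameters of the network.

Finally, the entries of $\Sigma_s(\mu_s)=\operatorname{Gram}(v_s)$ have spread $O(\rho)$ over $C$. Their mean is $\operatorname{Gram}(\tilde v_0)$ by (9), and $c_s$ is within $O(\rho)$ of $c_{s_0}$. By (3), the second law in (15) is within $o(1)$ of $F_s(\mu_s)$ on average over $s\in C$. Together with (13), this gives

$$
\operatorname*{avg}_{s\in C}\Delta_s\le\eta+\omega_*(\eta)+o(1).
$$

Choose $\delta$ and $r$, and then each $\rho(L)$, so that the right side is less than $\varepsilon$. This contradicts $C\subset\mathcal T$ and proves Theorem 1. ∎

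## B Proof for Theorem 2: Attractors

We first prove a deterministic fact. Let $f:[-1,1]\to[-1,1]$ be continuous and monotone. For every $\varepsilon>0$ there are $\varepsilon'>0$ and $K'$ such that, for all $T\ge K'$ and $a_0,\dots,a_T\in[-1,1]$,

$$
\operatorname*{avg}_{t<T}|a_{t+1}-f(a_t)|\le\varepsilon'
\quad\Longrightarrow\quad
\operatorname*{avg}_{t<T}\operatorname{dist}(a_t,\operatorname{Per}(f))\le\varepsilon. \tag{16}
$$

Otherwise, take counterexamples with $\varepsilon'\to0$ and $T\to\infty$. A subsequence of their empirical measures converges to an $f$-invariant probability measure $\nu$ with $\int\operatorname{dist}(a,\operatorname{Per}(f))\,d\nu\ge\varepsilon$. The map $f\circ f$ is nondecreasing, so each of its orbits is monotone and converges to a point of $\operatorname{Per}(f)$. Invariance and dominated convergence then force the integral to vanish, a contradiction.

The threshold network is an instance of (1) with no input and drive $c_t=\bar wa_t-\bar\theta$. This drive is bounded by $|\bar w|+|\bar\theta|$, and Theorem 1 allows it to depend on the state. For $k=1$ we have $|a_{t+1}-f(a_t)|=2\Delta_t$. Theorem 1 and (16) give part 1. For a cycle, take a window whose length is a large multiple of the period.

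For part 2, apply (16) also to the exact orbit $f^t(a_0)$ and use the triangle inequality.

For part 3, take $k=2$. Centered jointly Gaussian variables with correlation $\varrho$ satisfy

$$
\mathbb E[\operatorname{sign}(N_1)\operatorname{sign}(N_2)]=\tfrac2\pi\arcsin\varrho. \tag{17}
$$

The overlap therefore follows the stated map with error at most $2\Delta_t$. That map is increasing, so its periodic points are fixed points. Theorem 1 and (16) finish the proof. ∎

## C Proof for Theorem 3: Kernels

Put $A(\varrho)=\frac2\pi\arcsin\varrho$ and $\Phi_t=A\circ\ell_t$. By (17),

$$
|\widehat\kappa_{t+1}-\Phi_t(\widehat\kappa_t)|\le2\Delta_t. \tag{18}
$$

We show that recursion (2) forgets its starting point. On $(-1,1)$, use the metric $d(u,u')=|\operatorname{artanh}u-\operatorname{artanh}u'|$, which is at least $|u-u'|$.

The number $\ell_t(\kappa)$ is the cosine of the angle between $(\sigma_we,\sigma_ux_t,\sigma_b)$ and $(\sigma_we',\sigma_ux'_t,\sigma_b)$, where $e,e'$ are unit vectors with inner product $\kappa$. So $\ell_t$ maps $[-1,1]$ into itself. We can thus write $\ell_t(\kappa)=p\kappa+(1-p)u$ with $0<p\le1$ and $|u|\le1$. Concavity gives $1-\ell_t(\kappa)^2\ge p(1-\kappa^2)$. Hence $\ell_t$ preserves $(-1,1)$ and is $1$-Lipschitz for $d$.

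For $\varrho=\sin\vartheta$ with $|\vartheta|<\pi/2$, Euler's product for the cosine gives

$$
\frac{A'(\varrho)(1-\varrho^2)}{1-A(\varrho)^2}=\frac2\pi\cdot\frac{\cos\vartheta}{1-4\vartheta^2/\pi^2}\le\frac2\pi .
$$

Every $\Phi_t$ therefore contracts $d$ by the factor $2/\pi$.

If $\|x_t-x_t'\|\ge\delta_0$, the two vectors above are distinct and have the same positive last coordinate, so they are not parallel. By compactness, $\Phi_t([-1,1])\subset[-1+\eta,1-\eta]$ for some $\eta>0$ depending only on $\delta_0$ and the network parameters. For a separated pair, any composition of $L\ge L_0$ consecutive maps thus has an image of diameter at most

$$
2\operatorname{artanh}(1-\eta)\,(2/\pi)^{L-L_0}.
$$

Fix $L$ so that this is at most $\varepsilon/4$.

The maps $\Phi_t$ are uniformly equicontinuous on $[-1,1]$. By (18), there is $\varepsilon'>0$ such that $\Delta_{t-L},\dots,\Delta_{t-1}\le\varepsilon'$ implies

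$$
|\widehat\kappa_t-\Phi_{t-1}\circ\dots\circ\Phi_{t-L}(\widehat\kappa_{t-L})|\le\varepsilon/4 .
$$

At every such time, $|\widehat\kappa_t-\kappa_t|\le\varepsilon/2$.

Apply Theorem 1 with $k=2$ and accuracy $\varepsilon''=\varepsilon\varepsilon'/(8L)$. Increase $K$ if necessary so that $K\ge8L/\varepsilon$. In a window $I$ with $|I|\ge K$, the fraction of remaining times is at most $L/|I|+L\varepsilon''/\varepsilon'\le\varepsilon/4$. Each contributes an error of at most $2$, so the average error is at most $\varepsilon$. ∎
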